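\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,enumerate}

\newcommand{\fcns}{\operatorname{fcns}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Hb}{H^{\circ}}
\newcommand{\Oh}{\mathcal{O}}

\title{Optimal Empirical Entropy for Trees and a Threshold at Order $2\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Empirical Entropy for Trees}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Higher-order empirical entropy is essentially the best bound on the encoding length of a string that can be read off from the frequencies of short factors. We study the corresponding bound for binary trees of size $n$ over a fixed alphabet, with connected patterns of at most $k$ nodes in place of factors. Unranked trees are covered by their first-child next-sibling encodings. For $k\le 2\log_2\log_2 n-\omega(1)$ we give an explicit entropy that matches or beats every achievable bound of order $k$ and is attained with constant query time, both up to $o(n)$ bits. This range is tight. With at least two labels and $k\ge 2\log_2\log_2 n+\omega(1)$, no data structure with constant query time stays within a constant factor, plus $o(n)$ bits, of the optimal bound. Under the exponential time hypothesis, the optimal bounds of orders up to such a $k$ cannot be approximated within $o(n)$ in polynomial time either. For strings, neither obstacle occurs for $k=o(\log n)$.
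\end{abstract}

\section{Introduction}

There are good reasons why strings have a single accepted notion of empirical entropy. Consider strings of length $n$ over a fixed alphabet and let $k=o(\log n)$. The $k^{th}$-order entropy is given by a simple formula. It is optimal: by Whittle's formula~\cite{Whi55} it is, up to $o(n)$, the logarithm of the number of strings with the same frequencies of factors of length $k+1$, so no better bound can be derived from these frequencies. Finally, it can be attained with constant access time~\cite{FV07}. (All entropies in this paper are unnormalized, and $\log=\log_2$.)

For trees there are many candidates. The label entropy $H_k^\ell$ of Ferragina et al.~\cite{FLMM09} predicts the label of a node from the labels of $k$ ancestors. The degree entropy $H^{\deg}$ of Jansson et al.~\cite{JSS12} accounts for the shape. Ga\'nczorz~\cite{Gan20} conditioned each of them on the other and attained the resulting bounds $H_k^\ell+H_k^{\ell,\deg}$ and $H^{\deg}+H_k^{\deg,\ell}$ with constant query time. Hucke, Lohrey and Seelbach Benkner~\cite{HLS19} proposed the label-shape entropy $H_k$, which Munro et al.~\cite{MNSW21} attained with constant query time for unlabeled trees. Carfagna and Tosoni~\cite{CT25} defined a further entropy for tries.

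In~\cite{HLS20}, Hucke, Lohrey and Seelbach Benkner compared the measures for labeled unranked trees and found no winner. Each of $H_k$ and $H_k^\ell+H_k^{\ell,\deg}$ can be linear while the other is $\Oh(\log n)$. This suggests a question that does not refer to any particular definition: \emph{is there a best empirical entropy for trees, and does it share the good properties of the entropy of strings?}

We say that a measure on binary trees has \emph{order $k$} if it depends only on the numbers of occurrences of connected patterns with at most $k$ nodes. Unranked trees are treated through their first-child next-sibling encodings, as in~\cite{HLS19}. The \emph{pattern entropy} $E_k(t)$ is the logarithm of the number of trees that have the same such numbers as $t$. Up to lower-order terms, it is the least measure of order $k$ that bounds the length of an encoding, and this remains true when $k$ is a small multiple of $\log n$ (Lemma~\ref{lem-pattern}). Its definition provides neither a formula nor a data structure. We prove the following for trees of size $n$ over a fixed alphabet.

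\begin{itemize}
\item \emph{An explicit entropy.} We define the \emph{ball entropy} $\Hb_r$ of radius $r$, a conditional entropy of the usual form. For $2^r=o(\log n)$ it bounds the length of an encoding and is at most $E_{2r+1}$, both up to $n^{o(1)}$ bits (Corollary~\ref{cor-optimal}).

\item \emph{Comparison.} We have $\Hb_r\le H_{2r}$. Moreover, $\Hb_r$ exceeds the code length of any tree source with $s$ states by at most $(n\log s)/(r+1)$ (Theorem~\ref{thm-compare}). Consequently it exceeds the other bounds compared in~\cite{HLS20} by at most $\Oh(n(k+\log(r+1))/r)$. It can be logarithmic when all of them are linear.

\item \emph{A threshold for constant query time.} If $k\le 2\log\log n-\omega(1)$, then $E_k(t)+o(n)$ bits suffice for navigation in constant time (Theorem~\ref{thm-upper}). If $k\ge 2\log\log n+\omega(1)$ and there are at least two labels, then even $\Oh(E_k(t))+o(n)$ bits do not suffice for reading a label with a constant number of cell probes (Theorem~\ref{thm-lower}). This lower bound is unconditional.

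\item \emph{No formula beyond the threshold.} With at least two labels, approximating $E_k$ within $\delta n$ is NP-hard for $k\le\varepsilon\log n$, where $\delta>0$ is a constant and $\varepsilon>0$ is arbitrary. Under the exponential time hypothesis, polynomial time is already impossible for orders up to $2\log\log n+\omega(1)$ (Theorem~\ref{thm-hard}).
\end{itemize}

The threshold has a simple source. A pattern with $k$ nodes can join any two of about $2^{k/2}$ leaves of a complete binary tree. Pattern frequencies can therefore force the labels of such a subtree to satisfy an arbitrarily wired system of constraints. This matters once $2^{k/2}$ bits no longer fit into a constant number of machine words.

Several ingredients come from earlier work. Rico-Juan et al.~\cite{RCC02} compressed trees by predicting one level of a subtree from the levels above it, and we use their model as an intermediate step in Theorem~\ref{thm-compare}. Bordenave and Caputo~\cite{BC15} and Delgosha and Anantharam~\cite{DA20} developed an asymptotic entropy of neighborhood distributions for sparse graphs with numbered vertices. Exact formulas for trees with prescribed node types are in~\cite{BM14}; we prove the estimate we need by adapting the argument of the BEST theorem~\cite{AB51}. Our data structure codes small blocks by frequency, as in~\cite{FV07,Gan20,MNSW21}, and the new part is its comparison with all measures of order $k$. That codewords and other correlated data resist local decoding is known from~\cite{GM07,VWY20}, and our lower bound uses cell sampling~\cite{Sie04,Lar12}. The hardness proof borrows from zero-knowledge proofs~\cite{IKOS09} the idea of splitting a witness into views that can be checked in pairs and yet reveal nothing.

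\section{Preliminaries}

\subsection{Trees}

Let $\Sigma$ be an alphabet of size $\sigma$ with a distinguished symbol $\Box$. Trees are finite, rooted and ordered. A node $v$ has a label $\ell(v)\in\Sigma$ and $\deg(v)$ children, and we write $\lambda(v)=(\ell(v),\deg(v))$. The size $|t|$ is the number of nodes. In a \emph{binary} tree all degrees are $0$ or $2$, whereas in an \emph{unranked} tree they are arbitrary. We write trees as terms.

The first-child next-sibling encoding maps the empty forest to $\Box$ and the forest $a(f)f'$ to $a(\fcns(f),\fcns(f'))$. An unranked tree of size $n$ becomes a binary tree of size $2n+1$. The binary trees that arise are those in which all leaves are labeled $\Box$ and the root has a leaf as its right child. A measure defined for binary trees is applied to an unranked tree $t$ by applying it to $\fcns(t)$.

\subsection{Conditional entropies}

For functions $f,g$ on the nodes of a tree $t$ let
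\[
H(f\mid g)=\sum_{v}\log\frac{|\{u : g(u)=g(v)\}|}{|\{u : g(u)=g(v),\ f(u)=f(v)\}|}.
\]
We write $H(f)$ if $g$ is constant. All summands are nonnegative. We use Gibbs' inequality~\cite{CT06} in the following form.

\begin{lemma}\label{lem-gibbs}
For every value $z$ of $g$, let $\pi(\cdot\mid z)$ be nonnegative with sum at most $1$. Then $H(f\mid g)\le\sum_v\log\big(1/\pi(f(v)\mid g(v))\big)$.
\end{lemma}

\subsection{Data structures}

Upper bounds refer to the word RAM with word size $w=\Theta(\log n)$. Lower bounds refer to the cell-probe model with the same word size. There, the query algorithm is deterministic, may depend on $n$ in any way, and is charged only for the memory cells that it reads.

Nodes are addressed by their preorder numbers. By \emph{navigation} in a binary tree we mean the queries label, parent, left child and right child. In an unranked tree we mean label, parent, $i$-th child, next and previous sibling, degree, depth, subtree size, level ancestor and lowest common ancestor.

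\begin{theorem}[\cite{RRR07,NS14}]\label{thm-tools}
\begin{enumerate}[(i)]
\item A bit string of length $n$ with $m$ ones can be stored in $\log\binom nm+\Oh(n\log\log n/\log n)$ bits with rank and select in constant time.
\item Suppose that any $\log n$ consecutive symbols of the balanced parenthesis string of an unranked tree of size $n$ can be read in constant time. Then $\Oh(n\log\log n/\log n)$ further bits suffice for rank, select, finding matching parentheses, and all navigation queries except label, in constant time.
\end{enumerate}
\end{theorem}
Part (ii) is the version of the structure in~\cite{NS14} that keeps the parenthesis string unchanged.

\section{Entropy measures for trees}

\subsection{Entropies based on histories}

The \emph{$k$-label-history} $h_k^\ell(v)$ lists the labels of the $k$ nearest proper ancestors of $v$ from top to bottom, padded in front with $\Box$. In a binary tree, the \emph{$k$-history} $h_k(v)$ also gives, after each label, the direction $0$ (left) or $1$ (right) that leads towards $v$. It is padded with $\Box0$. The measures from the introduction are
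\begin{gather*}
H_k=H(\lambda\mid h_k),\qquad H_k^\ell=H(\ell\mid h_k^\ell),\qquad H^{\deg}=H(\deg),\\
H_k^{\ell,\deg}=H(\deg\mid h_k^\ell,\ell),\qquad H_k^{\deg,\ell}=H(\ell\mid h_k^\ell,\deg).
\end{gather*}
The first is defined for binary trees, and the others directly for unranked trees. By \cite[Theorem~5 and Lemma~2]{HLS20},
\begin{equation}\label{eq-old}
H_k^\ell+H_k^{\ell,\deg}\;\le\; H^{\deg}+H_k^{\deg,\ell}\;\le\; H^{\deg}+H_k^\ell .
\end{equation}

\subsection{Pattern entropy}

A nonempty connected set of nodes in a binary tree is an occurrence of a \emph{pattern}. The pattern records the $\lambda$-values of these nodes and the left-child and right-child relations among them. Two binary trees are \emph{$k$-equivalent}, for $k\ge1$, if every pattern with at most $k$ nodes occurs equally often in both. Such trees have the same size. A measure has \emph{order $k$} if it agrees on $k$-equivalent trees. We set
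\[
E_k(t)=\log|\{t' : t'\text{ is $k$-equivalent to }t\}| .
\]
This value does not increase with $k$.

\begin{lemma}\label{lem-pattern}
The binary trees of size $n$ have an injective encoding of length $E_k(t)+\Oh((8\sigma)^k\log n)$. If they have an injective encoding of length at most $\mu(t)+\Delta$, where $\mu$ has order $k$, then $\mu(t)\ge E_k(t)-\Delta-1$ for all of them.
\end{lemma}

\begin{proof}
There are at most $4^j(2\sigma)^j$ patterns with $j$ nodes. Store the number of occurrences of each pattern with at most $k$ nodes, followed by the index of $t$ in its class. For the second claim, the $2^{E_k(t)}$ members of the class have distinct codewords of length at most $\mu(t)+\Delta$.
\qed\end{proof}

\subsection{Ball entropy}

From a node of a binary tree one can make four kinds of steps: down to the left child, down to the right child, up from a left child, and up from a right child. The \emph{$r$-ball} $B_r(v)$ is the function that maps each sequence of at most $r$ steps that can be executed from $v$ to the $\lambda$-value of the node reached. It is specified by the directions of the at most $r$ upward steps and by fewer than $3\cdot2^r$ values of $\lambda$. So the number of $r$-balls is at most
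\[
M_r=(2\sigma)^{2^{r+2}} .
\]

Let $r\ge1$. If $v$ is the child of $u$ in direction $i$, then the \emph{context} of $v$ is $c_r(v)=(B_{r-1}(u),i,B_{r-1}(v))$. The context of the root $v$ is $(\bot,B_{r-1}(v))$. The ball $B_r(v)$ determines the contexts of $v$ and of its children. Conversely, $c_r(v)$ determines all of $B_r(v)$ except the $\lambda$-values of the descendants of $v$ at distance exactly $r$. The \emph{ball entropy} of radius $r$ is the uncertainty about these values:
\[
\Hb_r(t)=H(B_r\mid c_r)=\sum_B n_B\log\frac{n_{c(B)}}{n_B}.
\]
Here $c(B)$ is the context of the center of $B$, and $n_B$ and $n_c$ count the nodes with ball $B$ and with context $c$, respectively. The same definition on a string would predict a symbol from its $2r$ predecessors.

The counts define a random process, which we call the \emph{ball process} of $t$. To generate a node in context $c$, it draws a ball $B$ with $c(B)=c$ with probability $n_B/n_c$. It gives the node the $\lambda$-value of the center of $B$ and generates the children, if any, in the contexts determined by $B$.

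Let $[t]_r$ be the set of binary trees in which every $r$-ball occurs as often as in $t$. The next theorem plays the role of Whittle's formula.

\begin{theorem}\label{thm-count}
For every binary tree $t$ of size $n$ and every $r\ge1$,
\[
\Hb_r(t)-2M_r\log(n+1)\;\le\;\log|[t]_r|\;\le\;\Hb_r(t).
\]
\end{theorem}

\begin{proof}
All trees in $[t]_r$ have the same ball at the root, since this is the only ball without an upward step. Started in the context of the root, the ball process produces each of them with probability at least $2^{-\Hb_r(t)}$. This gives the upper bound.

For the lower bound, take $t$ apart. Each non-root node $v$ leaves behind a \emph{slot} of type $c_r(v)$ at its parent. An \emph{assembly} puts the non-root nodes bijectively into the slots, each node $v$ into a slot of type $c_r(v)$, such that the result $t'$ is a tree.

We claim that every node has the same $j$-ball in $t'$ as in $t$, for all $j\le r$. This is clear for $j=0$. For $j\ge1$, the $j$-ball of $v$ is determined by $\lambda(v)$, the steps possible at $v$, and the $(j-1)$-balls of the neighbors. The slot types ensure that the same steps are possible in $t$ and $t'$. They also ensure that the new neighbor reached by a step has, in $t$, the same $(r-1)$-ball as the old one. The claim follows by induction. Hence $t'\in[t]_r$, and each member of $[t]_r$ arises from at most $\prod_B n_B!$ assemblies.

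We now construct many assemblies. For every context $c$ of a non-root node, choose a node $v_c$ of minimal depth in $t$ with this context, and let $s_c$ be the slot that it leaves behind. List the $n_c$ slots of type $c$ in any order that ends with $s_c$. Call a node \emph{complete} if all its slots are filled; leaves are complete from the start. While some complete non-root node is unplaced, take the first one in the preorder of $t$ and put it into the first free slot in the list for its context. At all times, there are as many free slots of type $c$ as unplaced nodes with context $c$.

Let $I$ be the set of incomplete nodes when the procedure stops. The unplaced non-root nodes are exactly the non-root nodes in $I$, so their number is the number of free slots. Every node in $I$ has a free slot. Therefore the root is not in $I$.

Suppose that a slot is still free. Then some $s_c$ is free, and we choose it with $v_c$ of minimal depth. The parent $u$ of $v_c$ in $t$ is incomplete, so it is an unplaced non-root node. Thus a slot of type $c'=c_r(u)$ is free, and so is $s_{c'}$. But $v_{c'}$ is no deeper than $u$, which contradicts the choice of $c$.

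So all nodes are placed. Each is placed after its children, which excludes cycles, and we have an assembly. The lists can be recovered from the assembly by replaying the procedure. Hence
\[
|[t]_r|\;\ge\;\frac{\prod_c(n_c-1)!}{\prod_B n_B!}\;=\;\prod_c\frac1{n_c}\cdot\frac{n_c!}{\prod_{B:\,c(B)=c}n_B!}.
\]
A multinomial coefficient $N!/(N_1!\cdots N_j!)$ is at least $(N+1)^{-j}\prod_i(N/N_i)^{N_i}$, see \cite[Theorem~11.1.3]{CT06}. At most $M_r$ balls and at most $M_r$ contexts occur in $t$, so the lower bound follows.
\qed\end{proof}

\begin{corollary}\label{cor-optimal}
For every binary tree $t$ of size $n$ and every $r\ge1$,
\[
E_{3\cdot2^r}(t)\;\le\;\Hb_r(t)\;\le\;E_{2r+1}(t)+2M_r\log(n+1).
\]
Moreover, $t$ can be encoded in $\Hb_r(t)+\Oh(M_r\log n)$ bits.
\end{corollary}

\begin{proof}
A pattern with at most $2r+1$ nodes has a node at distance at most $r$ from all others. Its occurrences can thus be counted from the numbers $n_B$, which gives $\log|[t]_r|\le E_{2r+1}(t)$.

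Conversely, a ball $B$ forms a pattern with fewer than $3\cdot2^r$ nodes. If $B$ allows $r$ upward steps, then $n_B$ is the number of occurrences of this pattern. Otherwise we subtract the occurrences of its extensions by a parent of the top node. So $E_{3\cdot2^r}(t)\le\log|[t]_r|$.

Now apply Theorem~\ref{thm-count}. The encoding consists of the numbers $n_B$ and the index of $t$ in $[t]_r$.
\qed\end{proof}

For fixed $\sigma$ and $2^r=o(\log n)$ we have $M_r=n^{o(1)}$. By Lemma~\ref{lem-pattern}, no achievable bound of order $2r+1$ then improves on ball entropy, except in lower-order terms.

\section{Comparison with the earlier entropies}

\subsection{Binary trees}

A \emph{tree source} has finitely many states, one of which is initial. A node in state $q$ draws its $\lambda$-value and the states of its children from a joint distribution that depends only on $q$. Different nodes use independent randomness. The states are not part of the output, so the probability $P(t)$ of a tree $t$ is a sum over all assignments of states.

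\begin{theorem}\label{thm-compare}
Let $t$ be a binary tree of size $n$ and let $r\ge1$. Then
\begin{enumerate}[(i)]
\item $\Hb_r(t)\le H_{2r}(t)$, and
\item $\Hb_r(t)\le\log(1/P(t))+(n\log s)/(r+1)$ for every tree source with $s$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
The context $c_r(v)$ determines the $2r$-history of each descendant of $v$ at distance $r$. Predict their $\lambda$-values independently, using the empirical distribution of $\lambda$ given $h_{2r}$. Every node of $t$ is predicted for at most one $v$, so Lemma~\ref{lem-gibbs} gives (i).

For (ii), let $\tp_j(v)$ be the pattern formed by $v$ and its descendants at distance less than $j$, with $\tp_0$ constant. Let $D_j=H(\tp_{j+1}\mid\tp_j)$. For $j\ge1$, we can predict $\tp_{j+1}(v)$ from $\tp_j(v)$ by predicting $\tp_j$ from $\tp_{j-1}$ at each child, using the empirical distribution. Lemma~\ref{lem-gibbs} gives $D_j\le D_{j-1}$.

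The context $c_r(v)$ determines $\tp_r(v)$, and together with $\tp_{r+1}(v)$ it determines $B_r(v)$. Hence $\Hb_r(t)\le D_r$, again by Lemma~\ref{lem-gibbs}. The sum of the $D_j$ telescopes, and we get
\begin{equation}\label{eq-top}
(r+1)\Hb_r(t)\le D_0+\dots+D_r=H(\tp_{r+1}).
\end{equation}

Let $P_q(x)$ be the probability that the first $r+1$ levels generated from state $q$ form the pattern $x$, and put $p_v=\max_q P_q(\tp_{r+1}(v))$. Lemma~\ref{lem-gibbs} with the distribution $\frac1s\sum_qP_q$ yields
\begin{equation}\label{eq-mix}
H(\tp_{r+1})\le n\log s+\sum_v\log(1/p_v).
\end{equation}

Fix $j\in\{0,\dots,r\}$ and let $V_j$ be the set of nodes whose depth is $j$ modulo $r+1$. Reveal the generated tree in layers that start at these depths. Given everything above a layer and the states at its top, the subtrees are independent. So the layer agrees with $t$ with conditional probability at most the product of the $p_v$ over its top nodes. Therefore $P(t)\le\prod_{v\in V_j}p_v$. Summing over $j$ gives $\sum_v\log(1/p_v)\le(r+1)\log(1/P(t))$. With \eqref{eq-top} and \eqref{eq-mix} this proves (ii).
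\qed\end{proof}

\subsection{Unranked trees}

The parent of a node of $t$ can be far away from it in $\fcns(t)$. So Corollary~\ref{cor-optimal} does not apply to the three bounds in \eqref{eq-old}, but Theorem~\ref{thm-compare} does. It suffices to treat the smallest of them.

\begin{corollary}\label{cor-unranked}
For every unranked tree $t$ of size $n$, every $k\ge0$ and every $r\ge1$,
\[
\Hb_r(t)\le H_k^\ell(t)+H_k^{\ell,\deg}(t)+\Oh\Big(n\,\frac{k\log\sigma+\log(r+1)}r\Big).
\]
\end{corollary}

\begin{proof}
We define a source with states $(z,j)\in\Sigma^k\times\{0,\dots,r,\infty\}$ and initial state $(\Box^k,1)$. The state $(z,j)$ is meant to generate $j$ siblings with label history $z$, where $\infty$ stands for an unspecified number.

A node in state $(z,j)$ becomes the leaf $\Box$ if $j=0$, and does so with probability $1/(r+1)$ if $j=\infty$. Otherwise it draws a pair $(a,i)$ from the empirical distribution of $\lambda$ among the nodes of $t$ with $k$-label-history $z$ (arbitrarily, if there are none). It becomes an inner node labeled $a$. Its right child gets the state $(z,j-1)$, where $\infty-1=\infty$. With $z'$ the suffix of $za$ of length $k$, its left child gets $(z',i)$ if $i\le r$ and $(z',\infty)$ otherwise.

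In the intended run on $\fcns(t)$, the pairs $(a,i)$ cost $H(\lambda\mid h_k^\ell)=H_k^\ell(t)+H_k^{\ell,\deg}(t)$ bits. A node of degree $i>r$ costs a further $\log(r+1)+i\log(1+1/r)$ bits. The degrees sum to less than $n$, so these costs total $\Oh(n\log(r+1)/r)$. Apply Theorem~\ref{thm-compare}(ii) with $s=\sigma^k(r+2)$.
\qed\end{proof}

No comparable inequality holds in the other direction. The following trees combine two examples from~\cite{HLS20}.

\begin{lemma}\label{lem-example}
There are unranked trees $t_n$ $(n\ge2)$ of size $\Theta(n)$ over a fixed alphabet such that $\Hb_2(t_n)=\Oh(\log n)$, whereas $H_k^\ell(t_n)\ge2n$ and $H_k(t_n)\ge2(n-k+1)$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
Let $t_n=a\big(b(d(e)^n)\;c(d(f)^n)\;(xy)^n\big)$. The $n$ nodes labeled $x$ and the $n$ nodes labeled $y$ share their label history, so $H_k^\ell(t_n)\ge2n$. In $\fcns(t_n)$, the $k$-history $(d1)^{k-1}d0$ belongs to $n-k+1$ nodes labeled $e$ and to equally many labeled $f$. This gives the bound on $H_k$.

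For all but $\Oh(1)$ nodes $v$ of $\fcns(t_n)$, the $\lambda$-values of the grandchildren are a fixed function of those of $v$ and its children. Give this prediction probability $1-1/n$ and spread the rest evenly over the $\Oh(1)$ alternatives. Lemma~\ref{lem-gibbs} yields $\Hb_2(t_n)=\Oh(\log n)$.
\qed\end{proof}

\section{Entropy bounds with constant query time}

From now on $\sigma$ is fixed.

\subsection{Below the threshold}

\begin{theorem}\label{thm-upper}
Binary and unranked trees $t$ of size $n$ have a representation that supports navigation in constant time and uses at most
\[
\Hb_r(t)+\Oh(2^rn/\log n)+o(n)
\]
bits, simultaneously for all $r\ge1$. If $2\log\log n-k(n)\to\infty$, then it uses at most $E_{k(n)}(t)+o(n)$ bits.
\end{theorem}

\begin{proof}
The second claim follows from the first and Corollary~\ref{cor-optimal}. Indeed, $r=\max\{1,\lfloor k/2\rfloor\}$ satisfies $2r+1\ge k$ and $2^r=o(\log n)$.

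For the first claim, we replace an unranked tree by its encoding and assume that $t$ is binary. Let $W$ be the word of its $\lambda$-values in preorder.

\smallskip\noindent\emph{Blocks.}
Let $b=\lfloor\frac14\log_{2\sigma}n\rfloor$. Going bottom-up, cut off the remaining subtree of a node whenever it has at least $b/2$ nodes. This partitions $t$ into $m=\Oh(n/b)$ connected blocks of size at most $b$. The \emph{word} of a block is the restriction of $W$ to its nodes.

There are $\Oh(n^{1/4})$ possible words. We encode the $j$-th most frequent one by the $j$-th bit string in length-lexicographic order and keep a decoding table. A word of frequency $f$ gets at most $\log(m/f)$ bits. By Gibbs' inequality, the total length is at most $\sum_X\log(1/Q(\text{word of }X))$ for every subprobability distribution $Q$, where $X$ ranges over the blocks.

To define $Q$, start the ball process in a uniformly chosen context of $t$. Discard each child with probability $1/b$ before generating it, and output the generated $\lambda$-values in preorder. If $e_X$ edges leave the block $X$ downwards, then its word has probability at least
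\[
M_r^{-1}\,b^{-e_X}(1-1/b)^{|X|}\prod_{v\in X}\frac{n_{B_r(v)}}{n_{c_r(v)}} .
\]
Since $\sum_Xe_X=m-1$, the codewords take $\Hb_r(t)+\Oh(m(2^r+\log b))$ bits in total. The code itself does not depend on $r$. All further parts take $o(n)$ bits.

\smallskip\noindent\emph{Reading $W$.}
Contract the blocks and store the resulting tree with Theorem~\ref{thm-tools}(ii) in $\Oh(m)$ bits. Concatenate the codewords in its preorder. Its $2m$ parentheses mark the moments at which a depth-first traversal of $t$ enters or leaves the subtree of a block root. They cut $W$ into $2m-1$ possibly empty \emph{pieces}.

Each piece is a factor of the word of the innermost open block, and this block can be found in constant time. We store the offset of each piece within that word in $\Oh(\log b)$ bits. The lengths of the pieces and of the codewords are stored in unary by Theorem~\ref{thm-tools}(i), using $\Oh(n\log\log n/\log n)$ bits. We can now locate and decode the piece containing any position of $W$ in constant time.

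Cut $W$ into windows of length $\tau=\lceil\sqrt{\log n}\rceil$. Fewer than $2m$ windows meet several pieces. We mark them in a bit string with rank support and store them verbatim, which takes $\Oh(n/\tau+m\tau)=o(n)$ bits. Any $\Oh(\tau)$ consecutive symbols of $W$ can then be read in constant time.

\smallskip\noindent\emph{Navigation.}
In $W$, replace inner nodes by opening and leaves by closing parentheses, and put one opening parenthesis in front. The result $A$ is balanced. The left child of an inner node immediately follows it, and the right child immediately follows its matching parenthesis. These rules also locate parents. If $t=\fcns(t')$, then $A$ is the parenthesis string of $t'$ with an extra root. Labels are read from $W$. So it suffices to support the operations of Theorem~\ref{thm-tools}(ii) on $A$.

Let $A'$ arise by repeating each symbol of $A$ exactly $\tau$ times. This replaces each node by a chain of $\tau$ nodes. An operation on $A$ reduces to one on $A'$ at the top or bottom of a chain, with positions, depths and sizes scaled by $\tau$. We do not store $A'$, since any $\log(n\tau)$ consecutive symbols of it are obtained by table lookup from $\Oh(\tau)$ symbols of $W$. The index for $A'$ takes $\Oh(n\tau\log\log n/\log n)=o(n)$ bits.
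\qed\end{proof}

\subsection{Constraints enforced by patterns}

Assume that $0,1\in\Sigma$ and $\Box=0$. Let $\beta$ be a power of two and $h\ge2\beta$. We cut a string $x\in\{0,1\}^{2^h}$ into consecutive \emph{records} of $\beta$ bits. A \emph{local system} is a collection of constraints of two kinds: a given record must belong to a given subset of $\{0,1\}^\beta$, or two given positions must carry the same bit.

For a bit $x$ let $U(x)=x(0,0)$, and call the root of this tree a \emph{data node}. For $|x|=|x'|$ let $U(xx')=0(U(x),U(x'))$. Let $\sep(u)=0(0,0(0,\dots0(0,u)\dots))$, with $h^2$ new inner nodes. For $x_1,\dots,x_m\in\{0,1\}^{2^h}$ define
\[
T(x_1,\dots,x_m)=0(\sep(u_1),0),\qquad u_j=1(U(x_j),\sep(u_{j+1})),\qquad u_{m+1}=0 .
\]
This tree has size $\Theta(m2^h)$, and only the labels of its data nodes depend on the $x_j$. It is the encoding of an unranked tree, so the lower bounds below hold for unranked trees as well.

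\begin{lemma}\label{lem-embed}
Let $S$ be the solution set of a local system and let $x_1,\dots,x_m\in S$. Then $E_{2h+2}(T(x_1,\dots,x_m))\le m(\log|S|+\Oh(h^2))$.
\end{lemma}

\begin{proof}
Let $t'$ be $(2h+2)$-equivalent to $t=T(x_1,\dots,x_m)$. Call a node an \emph{anchor} if it is labeled $1$ and has an inner node as its left child. The anchors of $t$ are the roots of $u_1,\dots,u_m$. Anchors are counted by patterns with two nodes, so $t'$ also has $m$ anchors.

Let $v$ be an anchor of $t'$. Consider a pattern in $t'$ with at most $2h+2$ nodes that starts at $v$ and contains its left child. It occurs in $t$, and there it must start at an anchor. Applied to downward paths with at most $h+3$ nodes, this shows that the left subtree of $v$ is $U(x)$ for some $x\in\{0,1\}^{2^h}$.

The paths from $v$ to two data nodes of $U(x)$ have at most $2h+2$ nodes together. The paths to the data nodes of one record have at most $h+2\beta\le2h$ nodes together. So for each constraint, $x$ agrees with some $x_j$ on the positions involved. Hence $x\in S$.

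The left subtrees of the anchors of $t'$ contain no anchors and are therefore disjoint. Replacing them by marked leaves gives a tree with $\Oh(mh^2)$ nodes. Thus there are at most $2^{\Oh(mh^2)}|S|^m$ possibilities for $t'$.
\qed\end{proof}

\subsection{Above the threshold}

We need a sparse linear code in which every small fraction of the coordinates reveals half of the message.

\begin{lemma}\label{lem-code}
For every $\eta\in(0,1)$ there is $d$ with the following property. For all large even $a$ there are $L=\lceil a/\eta\rceil$ linear forms on $\mathbb F_2^a$, each a sum of $d$ not necessarily distinct variables, such that any $a$ of the forms have rank at least $a/2$.
\end{lemma}

\begin{proof}
Choose all summands independently and uniformly. Let $V$ be a space of forms of dimension less than $a/2$, and fix $a/2$ variables that are independent modulo $V$. With probability $1-2^{-d}$, some summand of a random form is among them. Once all other summands are fixed, at most one of the $a/2$ choices for this summand puts the form into $V$. So the form lies in $V$ with probability at most $\zeta=2^{-d}+2/a$.

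If $a$ given forms have rank less than $a/2$, then at least $a/2$ of them lie in the span of their predecessors, and that span has dimension less than $a/2$. This has probability at most $2^a\zeta^{a/2}$. For large $d$ and $a$ we have $\zeta<2^{-4-2/\eta}$, and the union bound $2^L2^a\zeta^{a/2}$ is less than $1$.
\qed\end{proof}

\begin{theorem}\label{thm-lower}
Let $\sigma\ge2$ and $k(n)-2\log\log n\to\infty$. For all integers $C,q\ge1$ there is $\delta>0$ such that no representation stores all trees $t$ of all large sizes $n$ in $C\cdot E_{k(n)}(t)+\delta n$ bits and answers label queries with $q$ cell probes. This holds for binary and for unranked trees.
\end{theorem}

\begin{proof}
Put $p=1/(24C)$ and $\gamma=p^{2q}/(32q)$, and take the forms from Lemma~\ref{lem-code} for $\eta=p^q/2$.

We build a local system whose record length $\beta$ is the least power of two above $d$. It has one record for each of the $a$ variables. It also has one record for each form, holding copies of the $d$ summands and their sum. Equality constraints tie the copies to the variables, and all unused bits must be $0$. The solutions are strings $x(y)$ for $y\in\mathbb F_2^a$, of length $2^h=\Theta(a)$. For $\bar y=(y_1,\dots,y_m)$ let $t(\bar y)=T(x(y_1),\dots,x(y_m))$. These trees have a common size $n$, and $m\le n\le ma/\delta$ for some $\delta>0$ that depends only on $C$ and $q$.

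Let $m\to\infty$, and let $a/\log m$ tend to infinity so slowly that $a\le\log^2m$ and $2h+2\le k(n)$. This is possible because $2h+2=2\log a+\Oh(1)$. Then $w=o(a)$.

Suppose that the representation exists. By Lemma~\ref{lem-embed}, for large $m$ it stores each $t(\bar y)$ in at most $3Cma$ bits. We pad the memory to $s=\lceil3Cma/w\rceil$ cells. For each $j$, a fixed group of $L$ label queries returns the values of the forms at $y_j$.

Fix $\bar y$. Call a cell \emph{heavy} if, for some $j$, more than $\gamma L$ queries of group $j$ probe it. There are at most $mq/\gamma$ heavy cells. Let $Z$ contain all heavy cells and, independently, each other cell with probability $p$. Let $X_j$ be the number of queries in group $j$ that probe only cells in $Z$.

The expectation of $X_j$ is at least $p^qL$. The events for two queries are independent unless the queries share a cell that is not heavy. Each query shares such a cell with at most $q\gamma L$ queries of its group, so the variance of $X_j$ is at most $q\gamma L^2$. Since $p^qL/2\ge a$, Chebyshev's inequality gives
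\[
\Pr[X_j<a]\le\frac{4q\gamma}{p^{2q}}=\frac18 .
\]

We encode $\bar y$ as follows. First write $Z$ as a string of $s$ bits, followed by the contents of its cells. A decoder can simulate every query until it stops or probes outside $Z$. It thereby learns $X_j$ values of forms at $y_j$. If $X_j\ge a$, then $a/2$ further bits identify $y_j$. Otherwise we write $y_j$ in $a$ bits. The expected length is at most
\[
s+\Big(ps+\frac{mq}\gamma\Big)w+m\Big(\frac a2+\frac a{16}\Big)=\Big(\frac{11}{16}+o(1)\Big)ma .
\]
For large $m$, each of the $2^{ma}$ tuples $\bar y$ therefore has, for a suitable $Z$, a description of at most $\frac34ma$ bits. This is impossible.
\qed\end{proof}

By Lemma~\ref{lem-pattern}, $E_k(t)+o(n)$ bits do suffice for mere storage when $k\le\frac12\log_{8\sigma}n$. In that range the obstacle is the query time alone.

\section{Hardness of computing the pattern entropy}

We use the exponential time hypothesis (ETH) in the form given by the sparsification lemma~\cite{IPZ01}: for some $\eta>0$, satisfiability of 3-CNF formulas cannot be decided in time $\Oh(2^{\eta\nu})$, where $\nu$ is the number of variables plus the number of clauses.

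\begin{theorem}\label{thm-hard}
Let $\sigma\ge2$. For every integer $C\ge1$ there is $\delta>0$ with the following property. Consider the problem of distinguishing
\[
E_k(t)\le\theta\qquad\text{from}\qquad E_{Ck}(t)\ge\theta+\delta n,
\]
given a binary tree $t$ of size $n$ and integers $k,\theta$.
\begin{enumerate}[(i)]
\item For every $\varepsilon>0$, the problem is NP-hard on inputs with $k\le\varepsilon\log n$.
\item If ETH holds and $\kappa(n)-2\log\log n\to\infty$, then the problem has no polynomial-time algorithm on inputs with $k\le\kappa(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi$ be a 3-CNF formula, where we may assume that $\nu$ is large. Put $J=2C$, and fix a finite field $F$ of characteristic two with $|F|\ge3J+2$. Hidden constants may depend on $C$.

\smallskip\noindent\emph{Step 1: Equations with a known solution.}
Take unknowns $z,y_1,\dots,y_\nu$ over $F$, and an unknown $u_i$ for each variable of $\psi$. Impose
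\[
z^2=z,\qquad u_i^2=zu_i,\qquad zy_i=y_i .
\]
For each clause, also require the following product to vanish: it has a factor $z-u_i$ for each positive literal and a factor $u_i$ for each negative literal. These are $\Oh(\nu)$ equations of degree at most three, each in at most four unknowns.

Let $\Xi$ be the set of solutions. The zero vector is the only solution with $z=0$. For $z=1$, the equations say that the $u_i$ form a satisfying assignment, and the $y_i$ are free. So $\Xi=\{0\}$ if $\psi$ is unsatisfiable, and $|\Xi|\ge8^\nu$ otherwise.

\smallskip\noindent\emph{Step 2: Hiding the solution.}
We use Shamir's secret sharing~\cite{Sha79}. For the $i$-th unknown introduce \emph{shares} $s_{i,\alpha}\in F$, one for each $\alpha\in F^*$. Let $p_i$ be the polynomial of degree at most $|F|-2$ with $p_i(\alpha)=s_{i,\alpha}$. For every polynomial $p$ of degree at most $|F|-2$, the coefficient of $X^j$ is $\sum_{\alpha\in F^*}\alpha^{-j}p(\alpha)$, for $0\le j\le|F|-2$. We impose the \emph{checks}
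\[
\sum_{\alpha\in F^*}\alpha^{-j}s_{i,\alpha}=0\quad(J<j\le|F|-2),\qquad
\sum_{\alpha\in F^*}e(s_{1,\alpha},s_{2,\alpha},\dots)=0
\]
for all $i$ and all equations $e=0$ of Step~1. The first family says that $\deg p_i\le J$. Then $e(p_1,p_2,\dots)$ has degree at most $3J\le|F|-2$, and the second family says that $\xi=(p_i(0))_i$ belongs to $\Xi$.

Each check has the form $\sum_\alpha\varphi_\alpha=0$, where $\varphi_\alpha$ depends on at most four shares with index $\alpha$. For each check introduce values $f_{\alpha\alpha'}=f_{\alpha'\alpha}\in F$ for distinct $\alpha,\alpha'\in F^*$, and replace the check by
\begin{equation}\label{eq-flow}
\sum_{\alpha'\ne\alpha}f_{\alpha\alpha'}=\varphi_\alpha\qquad\text{for all }\alpha\in F^* .
\end{equation}
Summing these conditions gives the check, because the characteristic is two. Conversely, suppose that the check holds and pick any $\alpha_0\in F^*$. The values whose indices avoid $\alpha_0$ can be chosen freely. Condition \eqref{eq-flow} for $\alpha\ne\alpha_0$ then determines $f_{\alpha\alpha_0}$, and the condition for $\alpha_0$ follows.

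The \emph{view} of $\alpha$ consists of all $s_{i,\alpha}$ and all $f_{\alpha\alpha'}$. Fix $\xi\in\Xi$, and choose the nonconstant coefficients of the $p_i$ and the solutions of \eqref{eq-flow} uniformly. Then \emph{the joint distribution of any $J$ views does not depend on $\xi$}. Indeed, their shares are uniform and independent. Taking $\alpha_0$ outside the $J$ indices shows that the conditional distribution of their values $f_{\alpha\alpha'}$ depends only on their own shares.

\smallskip\noindent\emph{Step 3: The local system.}
For each check and each $\alpha$, create a record of constant length. It holds the shares occurring in $\varphi_\alpha$ and the values $f_{\alpha\alpha'}$ of this check, and it must satisfy \eqref{eq-flow} for $\alpha$. Equality constraints tie together all copies of the same value. Choose $2^h=\Theta(\nu)$ large enough, split the $2^h$ positions into $|F|$ equal consecutive \emph{sectors}, and give each $\alpha$ its own sector for its records. Unused bits must be $0$.

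The solutions correspond bijectively to pairs $(\xi,\rho)\in\Xi\times\mathbb F_2^R$. Here $\rho$ lists the bits of the nonconstant coefficients and of the free values in \eqref{eq-flow}, for a fixed $\alpha_0$. We write $\enc(\xi,\rho)$ for the solution. Each of its bits depends only on $\xi$ and on a fixed set of $\Oh(1)$ coordinates of $\rho$.

Put $k=2h+2$. Call a set $I$ of positions \emph{visible} if its data nodes lie in a connected subset of $U(x)$ with at most $Ck$ nodes. There are $2^{\Oh(h)}$ visible sets, and they can be listed in time $2^{\Oh(h)}$. A connected set that reaches the data nodes of $J+1$ sectors has at least $(J+1)(h-\log|F|)>Ck$ nodes. So a visible set meets at most $J$ sectors. By Step~2, for uniform $\rho$ the distribution of the restriction $\enc(\xi,\rho)|_I$ does not depend on $\xi$.

The \emph{profile} of a sequence $x_1,\dots,x_m$ gives, for each visible $I$, the multiset of the restrictions $x_j|_I$. Sequences with the same profile yield $Ck$-equivalent trees $T(x_1,\dots,x_m)$. To see this, note that $Ck\le h^2$. A connected set of at most $Ck$ nodes that contains a data node of $U(x_j)$ therefore stays within $U(x_j)$, its anchor and the two adjacent separators. These surroundings are the same for all $j$.

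\smallskip\noindent\emph{Step 4: The instance.}
We use a small sample space in the manner of~\cite{Sch92}. For visible $I$, let $\Delta(I)$ be the set of the $\Oh(h)$ coordinates of $\rho$ on which $\enc(\xi,\rho)|_I$ can depend. Choose $a_1,\dots,a_R\in\mathbb F_2^D$ such that $(a_i)_{i\in\Delta(I)}$ is linearly independent for each visible $I$. When we choose them one by one, each has to avoid only $2^{\Oh(h)}$ vectors. So $D=\Oh(h)$ suffices, and the construction takes time $2^{\Oh(h)}$.

For $v\in\mathbb F_2^D$ put $\rho_v=(\langle a_i,v\rangle)_{i\le R}$. For fixed $\rho$ and uniform $v$, the vector $\rho+\rho_v$ is uniform on every $\Delta(I)$. Hence
\begin{equation}\label{eq-profile}
\text{the profile of }\big(\enc(\xi,\rho+\rho_v)\big)_{v\in\mathbb F_2^D}\text{ is the same for all }(\xi,\rho)\in\Xi\times\mathbb F_2^R .
\end{equation}
Let $g$ be a parameter and $m=g2^D$. The instance is the tree $t=T(x_1,\dots,x_m)$, where the sequence lists $\enc(0,\rho_v)$ exactly $g$ times for each $v$, together with $k$ and $\theta=m(R+\nu)$. The size of $t$ is $n=\Theta(m\nu)$.

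\smallskip\noindent\emph{Step 5: The gap.}
If $\psi$ is unsatisfiable, then the local system has $2^R$ solutions. Lemma~\ref{lem-embed} gives $E_k(t)\le m(R+\Oh(h^2))\le\theta$.

Now let $\psi$ be satisfiable. Put $\Omega=(\Xi\times\mathbb F_2^R)^g$, and regard its elements as sequences of $g$ solutions. Their profiles partition $\Omega$ into at most $\Pi=(g+1)^{2^{\Oh(h)}}$ classes. Call a class \emph{small} if it has fewer than $|\Omega|/(\Pi2^D)$ elements. The small classes cover less than a fraction $2^{-D}$ of $\Omega$.

For $\omega\in\Omega$, let $\omega+v$ arise by adding $\rho_v$ to the second component of each of the $g$ entries. For fixed $v$ this is a permutation of $\Omega$. By the union bound, there is an $\omega$ such that none of the $2^D$ sequences $\omega+v$ lies in a small class.

By \eqref{eq-profile}, the concatenation of these sequences has the same profile as $x_1,\dots,x_m$. This remains true if we replace each $\omega+v$ by an arbitrary member of its class. Different replacements give different trees, so
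\[
E_{Ck}(t)\ge2^D\log\frac{|\Omega|}{\Pi2^D}\ge m(R+3\nu)-2^D(\log\Pi+D).
\]
There is a constant $c$ such that $\log\Pi+D\le g$ for all $g\ge2^{ch}$. For such $g$ we get $E_{Ck}(t)\ge\theta+m\nu\ge\theta+\delta n$, where $\delta>0$ depends only on $C$.

\smallskip\noindent\emph{Step 6: The choice of $g$.}
For (i), take $g=2^{c'h}$ with an integer $c'\ge\max\{c,4/\varepsilon\}$. Then $k\le\varepsilon\log n$, and the reduction takes time polynomial in $\nu$.

For (ii), fix $\eta>0$ and take $g=2^{\lceil\eta\nu\rceil}$. Then $2^{\eta\nu}\le n\le2^{\eta\nu}\nu^{\Oh(1)}$. For large $\nu$ we have $g\ge2^{ch}$ and $k=2\log\nu+\Oh(1)\le\kappa(n)$. A polynomial-time algorithm would decide $\psi$ in time $2^{\Oh(\eta\nu)}\nu^{\Oh(1)}$, with exponents whose constants do not depend on $\eta$. For small $\eta$ this contradicts ETH.
\qed\end{proof}

The case $C=1$ says that $E_k$ is hard to approximate within $\delta n/3$. The general case shows that patterns larger by a constant factor do not help. Suppose that measures $\mu_k$ of order $Ck$ bound the length of an encoding and are at most $E_k$, both up to $o(n)$ uniformly for $k\le\kappa(n)$. By Lemma~\ref{lem-pattern}, $\mu_k$ lies between $E_{Ck}-o(n)$ and $E_k+o(n)$. Under ETH, $\mu_k(t)$ therefore cannot be computed from $k$ and $t$ in polynomial time.

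\section{Open problems}

Theorems~\ref{thm-upper} and~\ref{thm-lower} do not cover the window $k=2\log\log n\pm\Oh(1)$, and our lower bounds use two labels. Below the threshold, ball entropy is at most $E_k+o(n)$, but it may be much smaller. We do not know whether $E_k$ itself can be approximated in polynomial time throughout that range.

Above the threshold, Theorem~\ref{thm-hard} does not rule out a good compressor, because the output length of a compressor need not have small order. Is there an encoding with $E_k(t)+o(n)$ bits for $k=\varepsilon\log n$ that can be computed and inverted in polynomial time? It would also be useful to measure ball entropy of small radius on the XML trees studied in~\cite{HLS20}.

\end{document}
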